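# The Exact Sample Saving in Joint Structure Learning of Similar Ising Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers the exact recovery of two ferromagnetic Ising models on $p$ nodes, with one known coupling $\lambda$, whose graphs agree on a known set of $\lfloor\eta p\rfloor$ nodes for a fixed $\eta<1$. The objective is to determine how many samples joint recovery saves. For maximum degree $d=o(p)$, bounded $\lambda$, and $\lambda d\gg\log(d\log p)$, the minimax number of samples per graph is shown to be $\tau(\log(R(\eta)pd)+o(1))$ at every fixed error probability. Here $\tau=e^{4\lambda d}/(e^{2\lambda}-1)^2$, and $R$ is an explicit function with a transition at $\eta=2/5$. A single graph obeys the same formula with $R=1$, so the saving is $(2\log(1/R(\eta))+o(1))\tau$. For $\lambda=\Theta(1/p)$, the saving is $O(p^2)$ when the degree is fixed. When instead the number of edges is fixed and the pair is held to the same error probability as one graph, the saving is negative.**

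## I. Introduction

A graphical model describes conditional dependence by a graph, and structure learning is the task of recovering that graph from samples. When two models have part of their structure in common, as related gene networks do, the samples of each are informative about the other. In this paper, we ask how many samples this information is worth.

Sihag and Tajer [1] posed this question for two Ising models that agree on a known cluster of nodes. They defined the saving $D$ of joint over independent recovery, and estimated it by subtracting their bounds from the corresponding single-graph bounds. A difference of two bounds, however, does not bound the difference. We show that $D$ is a lower-order term, which becomes visible only when both sample complexities are known beyond their leading constants.

Information-theoretic limits for a single Ising model are studied in [2]–[4], and efficient algorithms with comparable guarantees in [5] and [6]. For degree $d$ and coupling $\lambda$, the exponential factor in the optimal sample size is placed in [6] between $e^{\lambda d}$ and $e^{4\lambda d}$. The bounds of [1] are extended in [7] and [8]. Recovering only the shared subgraph is considered in [9], and learning from auxiliary models in [10] and [11]. To our knowledge, none of these studies determines $D$.

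In contrast, we find $D$ up to a factor $1+o(1)$ for the degree-bounded class at strong coupling, as specified in (4). This range includes the first regime discussed in [1], namely $\lambda=\Theta(1)$ with $d=\omega(\log\log p)$, provided $d=o(p)$. We also examine the $\Omega(p^2)$ saving announced in [1] for $\lambda=\Theta(1/p)$. Its order cannot be improved for fixed degree, and it does not occur for a fixed number of edges under the definition (3) below.

The strong-coupling analysis uses alternating cycles and Bhattacharyya coefficients, which govern planted cycles, matchings, and factors with independent edge observations [12]–[14]. The additional ingredients here are a sharp Bhattacharyya bound valid for *every* two graphs of maximum degree $d$ (Lemma 3), and a count of the alternatives that respect the shared cluster (Lemma 5). The weak-coupling analysis combines correlation thresholding [15] with calculations familiar from sparse Gaussian variable selection [16].

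## II. Graph Model

Let $V\triangleq\{1,\dots,p\}$. The Ising model on $\mathcal G=(V,E)$ is

$$f_{\mathcal G}(x)\triangleq\frac1{Z_{\mathcal G}}\exp\Big(\lambda\sum_{uv\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^p,\tag{1}$$

where $\lambda>0$ is known and each edge is counted once, as in [2]. For a pair $e=uv$, we write $x_e\triangleq x_ux_v$.

## III. Problem Formulation

### A. Graph Similarity Models

Fix $\eta\in[0,1)$ and a known set $V_c$ of $q\triangleq\lfloor\eta p\rfloor$ *shared* nodes. The other $\bar q\triangleq p-q$ nodes are *exclusive*. A pair of nodes is *shared*, *mixed*, or *exclusive* if it has two, one, or no nodes in $V_c$.

**Definition 1** ([1]). *Graphs $\mathcal G_1$ and $\mathcal G_2$ are $\eta$-similar if they have the same shared edges.*

- **Degree-bounded class** $\mathcal I_\eta^d$: the $\eta$-similar pairs with maximum degree at most $d$.
- **Edge-bounded class** $\mathcal I_\eta^k$: the $\eta$-similar pairs in which each graph has at most $k$ edges, at most $\lfloor\gamma k\rfloor$ shared edges, and degrees at most $\zeta/\lambda$. Here $\gamma\in[0,1]$ and $\zeta\ge\lambda$.

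### B. Recovery Criteria

A decoder $\psi$ observes $n$ independent samples from each model. Its error over a class $\mathcal C$ is

$$\mathsf P(\mathcal C)\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\mathcal C}\mathbb P[\psi\ne(\mathcal G_1,\mathcal G_2)].\tag{2}$$

For fixed $\delta\in(0,1)$, let $n^*$ be the least $n$ for which some decoder has $\mathsf P(\mathcal C)\le\delta$. Let $n_{\rm s}$ be the same quantity for one graph under the same degree or edge constraints. Following [1], the saving is

$$D\triangleq2(n_{\rm s}-n^*).\tag{3}$$

All limits are taken as $p\to\infty$.

## IV. Main Results

Sections IV-A to IV-C concern the *strong-coupling regime*

$$\lambda\le\lambda_0,\qquad d=o(p),\qquad \frac{\lambda d}{\log(d\log p)}\to\infty,\tag{4}$$

where $\lambda_0$ is any constant. We define

$$\tau\triangleq\frac{e^{4\lambda d}}{(e^{2\lambda}-1)^2},\qquad R=R(\eta)\triangleq\begin{cases}\frac12\big(1+\sqrt{1-4\eta^2}\big),&\eta\le\frac25,\\[3pt] \frac43(1-\eta),&\eta\ge\frac25.\end{cases}\tag{5}$$

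**TABLE I. Summary of the results on the saving $D$.**

| Class | Parameters | Reported in [1] | This paper |
|---|---|---|---|
| $\mathcal I_\eta^d$ | $\lambda=\Theta(1)$, $\log\log p\ll d\ll p$ | $\Omega(e^d)$, $O(e^d\log p)$ | $(2\log\frac1R+o(1))\tau$ |
| $\mathcal I_\eta^d$ | $\lambda=\Theta(1/p)$, $d$ fixed | $\Omega(p^2)$, $O(p^2\log p)$ | $O(p^2)$, tight for $\eta$ near 1 |
| $\mathcal I_\eta^k$ | $\lambda=\Theta(1/p)$, $k$ fixed | $\Omega(p^2)$, $O(p^2\log p)$ | $-\Theta(p^2\sqrt{\log p})$ |

### A. Sufficient Conditions

**Theorem 1** (Class $\mathcal I_\eta^d$). *Assume (4) and fix $\xi>0$. If*

$$n\ge\tau\big(\log(Rpd)+\xi\big),\tag{6}$$

*then there is a decoder with $\mathsf P(\mathcal I_\eta^d)\to0$.*

The decoder estimates all degrees and then maximizes the likelihood over the similar pairs with those degrees. We do not claim that it is computationally efficient.

### B. Necessary Conditions

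**Theorem 2** (Class $\mathcal I_\eta^d$). *Assume (4) and fix $\xi>0$. If*

$$n\le\tau\big(\log(Rpd)-\xi\big),\tag{7}$$

*then every decoder has $\mathsf P(\mathcal I_\eta^d)\to1$. This holds even if the decoder is given $\mathcal G_2$, and hence the whole shared subgraph.*

Two consequences follow.

1. Further similar graphs would not lower the threshold, since the most they can reveal is the shared subgraph.
2. For fixed $\lambda$ and $\delta$, the sample size stated as sufficient in [1, Theorem 1] is $O(de^{2\lambda d}\log p)$. That statement is therefore incorrect under (4), as is the similar bound in Theorem 3(a) of the arXiv version of [2]. The reason is that a degree-preserving change can be invisible unless *two* spins oppose the majority at once.

### C. Exact Sample Complexity

With $\eta=0$ and $\mathcal G_2$ omitted, the same proofs apply to one graph.

**Corollary 1** (Exact saving). *Under (4), for all fixed $\eta\in[0,1)$ and $\delta\in(0,1)$,*

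$$n^*=\tau\big(\log(Rpd)+o(1)\big),\qquad n_{\rm s}=\tau\big(\log(pd)+o(1)\big),\tag{8}$$

$$D=\Big(2\log\frac1{R(\eta)}+o(1)\Big)\frac{e^{4\lambda d}}{(e^{2\lambda}-1)^2}.\tag{9}$$

Thus, for $\eta>0$, the saving is exponentially large in $\lambda d$, but it is only a fraction $\log(1/R)/\log(pd)$ of the total. The hard instances in the proof take two forms.

1. $\eta\le2/5$: Shared nodes spend nearly all their edges on exclusive neighbors. As $\eta\to0$, the factor $\log(1/R)$ vanishes like $\eta^2$.
2. $\eta\ge2/5$: On average, exclusive nodes send two thirds of their edges to the cluster. To the precision of (8), the problem is as hard as learning one graph on $\frac43\bar q$ nodes.

### D. Weak Coupling

**Theorem 3** (Class $\mathcal I_\eta^d$). *Fix $d\geq1$, $\eta$, and $\delta$, and let $\lambda=o(1/\log p)$. There is a constant $C_0$, depending only on $d$ and $\delta$, such that for large $p$,*

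$$\Big|\lambda^2n^*-(6+4\sqrt2)\log p-(4+3\sqrt2)\log\frac{1-\eta}{\sqrt{\log p}}\Big|\le C_0.\tag{10}$$

*The same holds for $n_{\rm s}$ with $\eta=0$. Hence $\big|\lambda^2D-(8+6\sqrt2)\log\frac1{1-\eta}\big|\le4C_0$.*

**Theorem 4** (Class $\mathcal I_\eta^k$). *Fix $k\ge1$, $\eta$, and $\delta$, and let $\lambda=o(1/\log p)$. Define $y_j$ by $\Phi(y_j)^j=1-\delta$, where $\Phi$ is the standard normal distribution function. Then*

$$D=-\big(8(y_{2k}-y_k)+o(1)\big)\lambda^{-2}\sqrt{\log p}<0.\tag{11}$$

The sign arises because the pair can have twice as many edges to miss. One could instead evaluate $n_{\rm s}$ at error $1-\sqrt{1-\delta}$, so that two independent decoders together have error $\delta$. This leaves (9) unchanged and only alters $C_0$ in Theorem 3, while (11) becomes $D=o(\lambda^{-2}\sqrt{\log p})$.

## V. Conclusion

We have determined the saving from jointly recovering two similar degree-bounded Ising models at strong coupling, and have bounded it in the two weak-coupling regimes highlighted in [1]. In each case, sharing a fixed fraction of the nodes leaves the leading term of the sample complexity unchanged. The regimes with $\lambda=\Theta(1/d)$ and growing $d$, with unbounded $\lambda$, or with growing $k$ are not covered here.

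## Appendix A: Proof of Theorem 1

In Appendices A and B, $p$ is large and the constants $c,C>0$ depend only on $\lambda_0,\eta,\xi$. Since samples can be discarded, we take $n$ to be the rounded right side of (6) or (7). Set $\rho\triangleq e^{-4\lambda d}$ and $\varepsilon\triangleq e^{-\lambda d}$. By (4),

$$1/\lambda\le d,\qquad n\rho\asymp\lambda^{-2}\log p,\qquad\varepsilon(d\log p)^a\to0\ \text{ for every fixed }a.$$

**Lemma 1.** *For $0\le s\le\min\{\eta,1-\eta\}$, we have $\sqrt{(1-\eta-s)/R}+s/R\le1$. Equality holds at $s=\sigma\triangleq\min\{\eta,\frac23(1-\eta)\}$.*

*Proof.* The left side is concave in $s$, and increases exactly while the square root exceeds $1/2$. If $\eta\ge2/5$, both terms equal $1/2$ at $\sigma$. If $\eta\le2/5$, then $\sigma=\eta$ is the right endpoint, and $R^2-R+\eta^2=0$ gives $\sqrt{(1-2\eta)/R}=1-\eta/R\ge1/2$. ∎

### A. Estimating the Degrees

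**Lemma 2.** *All degrees in both graphs can be recovered with error probability $o(1)$.*

*Proof.* Fix a graph and a node $u$ with neighborhood $N$. For $U\subseteq V\setminus\{u\}$ with $|U|\le d$, let $h_U\triangleq\lambda\sum_{w\in U}x_w$ and $g_U\triangleq e^{x_uh_U}/(2\cosh h_U)$. Estimate $|N|$ by the size of a set that maximizes the product of $g_U$ over the samples.

The function $g_N$ is the conditional law of $X_u$, and $(\log\cosh)''\ge e^{-2\lambda d}$ on $[-\lambda d,\lambda d]$. Hence

$$\mathbb E\sqrt{g_U/g_N}=\mathbb E\frac{\cosh((h_U+h_N)/2)}{\sqrt{\cosh h_U\cosh h_N}}\le1-\frac{e^{-2\lambda d}}{16}\,\mathbb E(h_U-h_N)^2.$$

A sample from (1) can be generated by drawing a suitable random partition of $V$ and giving each block an independent uniform sign [17]. If $|U|\ne|N|$, some block meets $U$ and $N$ in different numbers of nodes, so $\mathbb E(h_U-h_N)^2\ge\lambda^2$. Markov's inequality and a union bound give a total error of at most $2p^{d+1}\exp(-n\lambda^2e^{-2\lambda d}/16)=o(1)$. ∎

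### B. Comparing Two Graphs

**Lemma 3.** *Any two graphs $\mathcal G,\mathcal G'$ of maximum degree at most $d$ satisfy*

$$-\log\sum_x\sqrt{f_{\mathcal G}(x)f_{\mathcal G'}(x)}\ \ge\ (1-\varepsilon)\frac{|E\triangle E'|}{2\tau}.$$

*Proof.* Let $\Delta\triangleq\mathbf 1_{E'}-\mathbf 1_E$ and $H(x)\triangleq\sum_e\Delta_ex_e$. For $t\in[0,1]$, let $\mu_t$ be the Ising model with couplings $J_e\triangleq\lambda(\mathbf 1_E(e)+t\Delta_e)$, and let $\Psi(t)$ be its log-partition function. As in [2], the left side of the lemma is $\frac12(\Psi(0)+\Psi(1))-\Psi(\frac12)$. This equals

$$\frac{\lambda^2}2\int_0^1\min\{t,1-t\}\operatorname{Var}_{\mu_t}(H)\,dt.\tag{12}$$

Fix $t$. The couplings at each node sum to at most $\lambda d$. For $e=uv\in E\triangle E'$, define

$$\phi_e(x)\triangleq\frac{x_ux_v}{\mu_t(x_u,x_v\mid x_{V\setminus e})},$$

a two-node analogue of interaction screening [5]. Let $X^{ab}$ be $X$ with $(X_u,X_v)$ replaced by $(a,b)$. For any function $F$,

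$$\mathbb E[\phi_eF]=\mathbb E\sum_{a,b=\pm1}ab\,F(X^{ab}).\tag{13}$$

This vanishes unless $F$ depends on both $x_u$ and $x_v$. In particular, $\mathbb E\phi_e=0$ and $\mathbb E[\phi_eH]=4\Delta_e$.

*Diagonal terms.* The conditional law of $(X_u,X_v)$ is proportional to $\exp(ah_u+bh_v+J_eab)$, where $|h_u|,|h_v|\le\lambda d-J_e$. The sum of its four reciprocal probabilities expands into sixteen probability ratios. The four ratios that flip both spins sum to $4\cosh(2h_u)\cosh(2h_v)$, and each of the others is at most $e^{2\lambda d}$. Therefore

$$\sum_{a,b}\frac1{\mu_t(a,b\mid x_{V\setminus e})}\le e^{4\lambda d-4J_e}+15e^{2\lambda d}.\tag{14}$$

By (13), the same bound holds for $\mathbb E\phi_e^2$.

*Off-diagonal terms.* Let $e'\ne e$, and choose $w\in e'\setminus e$. Let $r_w(x)$ be the factor by which $\mu_t(x)$ changes when $x_w$ is flipped, so that $\mathbb Er_w=1$. Expanding $|\phi_{e'}|$ into four ratios gives $|\phi_{e'}|\le(1+e^{2\lambda d})(1+r_w)$. Also, $r_w(X^{ab})\le e^{8\lambda}r_w(X)$. By (13),

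$$|\mathbb E[\phi_e\phi_{e'}]|\le16e^{2\lambda d+8\lambda}.$$

Moreover, this expectation is zero unless $e'$ contains $u$ or a neighbor of $u$ in $\mathcal G\cup\mathcal G'$. At most $6d^2$ pairs $e'\in E\triangle E'$ do so.

Now let $\phi\triangleq\sum_e\Delta_ee^{4J_e}\phi_e$ and $Y\triangleq\sum_ee^{4J_e}$, with both sums over $E\triangle E'$. Bounding a symmetric quadratic form by its absolute row sums gives

$$\mathbb E\phi^2\le\sum_ee^{8J_e}\big(e^{4\lambda d-4J_e}+Cd^2e^{2\lambda d}\big)\le(1+\varepsilon)Y/\rho.$$

Since $\mathbb E\phi=0$ and $\mathbb E[\phi H]=4Y$, Cauchy–Schwarz yields $\operatorname{Var}(H)\ge16(1-\varepsilon)\rho Y$. Each $J_e$ in $Y$ equals $\lambda t$ or $\lambda(1-t)$, and

$$8\lambda^2\int_0^1\min\{t,1-t\}e^{4\lambda t}dt=\tfrac12(e^{2\lambda}-1)^2.$$

Substitution in (12) proves the lemma. ∎

Call $(\mathcal G_1',\mathcal G_2')$ an *alternative* if it is an $\eta$-similar pair that differs from the true pair but has the same degrees. Let $j_i\triangleq|E_i\setminus E_i'|$, so that $|E_i\triangle E_i'|=2j_i$. Set $\beta\triangleq e^{-(1-\varepsilon)n/\tau}$.

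**Lemma 4.** *The log-likelihood ratio $\Lambda$ of an alternative to the true pair satisfies $\mathbb P[\Lambda\ge0]\le C\beta^{j_1+j_2}/\sqrt{\log p}$.*

*Proof.* Let $\tilde{\mathbb P}$ draw each graph's samples independently from its midpoint model $\mu_{1/2}$. Write $Q(W;s)\triangleq\sup_y\tilde{\mathbb P}[y\le W\le y+s]$. A change of measure and Lemma 3 give

$$\mathbb P[\Lambda\ge0]\le\beta^{j_1+j_2}\,\tilde{\mathbb E}\big[e^{-\Lambda/2}\mathbf 1_{\Lambda\ge0}\big]\le C\beta^{j_1+j_2}Q(\Lambda;1).$$

Suppose that $\mathcal G_1'\ne\mathcal G_1$. Then $\Lambda$ is a sum of $n$ independent copies of $\lambda H$ and an independent remainder. The function $H$ is integer valued. Given the spins outside a pair $e\in E_1\triangle E_1'$, it is not constant on the four assignments to $e$. Each assignment has conditional probability at least $\rho/2$ by (14). Thus $Q(\lambda H;s)\le1-\rho/2$ for $s=\frac12\min\{\lambda,1\}$.

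The Kolmogorov–Rogozin inequality [18, Ch. III] states that, for independent $W_i$ and $0<s\le1$,

$$Q\Big(\sum_iW_i;1\Big)\le Cs^{-1}\Big(\sum_i\big(1-Q(W_i;s)\big)\Big)^{-1/2}.$$

Hence $Q(\Lambda;1)\le C/\sqrt{\lambda^2n\rho}\le C/\sqrt{\log p}$. ∎

### C. Counting the Alternatives

**Lemma 5.** *The sum of $\beta^{j_1+j_2}$ over all alternatives is at most $C$.*

*Proof.* Let $z\triangleq pd\beta$, so that $Rz\to e^{-\xi}$. Suppose that an alternative deletes $r$ shared edges and inserts $r'$ shared edges.

First let $r>ep\sqrt z$, which forces $j_1,j_2>ep\sqrt z$. The graphs that delete and insert $j>ep\sqrt z$ edges have total weight at most

$$\Big(\frac{epd}{2j}\Big)^j\Big(\frac{ep^2}{2j}\Big)^j\beta^j\le4^{-j}.$$

These alternatives therefore contribute at most 1.

Now let $r\le ep\sqrt z$. We refine the pairing count of [14, Lemma 3.1]. Suppose that $\mathcal G_i$ has $N_i$ exclusive and $M_i$ mixed edges, of which $a_i$ and $b_i$ are deleted. Then $j_i=a_i+b_i+r$. The deletions leave $2a_i+b_i$ half-edges at exclusive nodes and $b_i+2r$ at shared nodes. The inserted edges pair up these half-edges, and exactly $a_i'=a_i+r'-r$ of them are exclusive.

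We first choose the deleted edges. Next, we choose the inserted shared edges by pairing half-edges of $\mathcal G_1$, which fixes them for both graphs. Every remaining shared half-edge must then be paired with an exclusive one. The total weight for given $r,r',a_i,b_i$ is thus at most

$$\frac{(pd\beta^2)^r}{r!}\binom{b_1+2r}{2r'}2^{r'}r'!\ \prod_{i=1}^2\frac{(\beta N_i)^{a_i}(\beta M_i)^{b_i}}{a_i!\,b_i!}\cdot\frac{(2a_i+b_i)!}{2^{a_i'}a_i'!}.\tag{15}$$

Fix $\kappa>0$ with $\theta\triangleq(1+\kappa)e^{-\xi}<1$. Apply $\binom mj\le\kappa^{-j}(1+\kappa)^m$ to the binomial coefficient in (15), and to the one in

$$\frac1{a_i'!}=\binom{a_i+r'}{r}\frac{r!}{(a_i+r')!}\le\binom{a_i+r'}{r}\frac{r!}{a_i!\,r'!}.$$

Put $s_i\triangleq(1+\kappa)\beta N_i/2$ and $t_i\triangleq(1+\kappa)\beta M_i$. The sum of (15) over $a_i,b_i$ is then at most $C^{r+r'}(pd\beta^2)^r(r!/r'!)F_1F_2$, where the trinomial theorem gives

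$$F_i\triangleq\sum_{a,b\ge0}\frac{(2a+b)!}{a!\,a!\,b!}s_i^at_i^b\le\sum_{m\ge0}(2\sqrt{s_i}+t_i)^m.$$

The degree bound implies $2N_i+M_i\le\bar qd$ and $M_i\le qd$. Lemma 1 with $s=M_i/(pd)$ therefore gives $2\sqrt{s_i}+t_i\le\sqrt\theta+o(1)$, so $F_i\le C$.

Finally, $\sum_{r'}C^{r'}/r'!$ is finite. The sum over $r$ is dominated by a geometric series, because $r!\le r^r$ and $pd\beta^2r=z^2r/(pd)=O(1/d)$. ∎

When the degrees are estimated correctly, the decoder errs only if some alternative has $\Lambda\ge0$. By Lemmas 2, 4, and 5, its error probability is $o(1)$, uniformly over the class. ∎

## Appendix B: Proof of Theorem 2

### A. The Ensemble

Let $m\triangleq\lceil\sqrt{d\log d/\lambda}\,\rceil$. By (4), $m=o(d)$ and $\lambda m/\log d\to\infty$.

Cover all but $O(d)$ nodes by disjoint copies of $K_{d-3m,d-3m}$ as follows. Copies with one shared and one exclusive side use $\sigma p-O(d)$ nodes of each kind, and every other copy uses nodes of one kind only. Call the covered set $V'$. The remaining nodes stay isolated and are ignored.

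We use two standard facts.

- There is $c_0>0$ such that every large even order admits a cubic graph whose edge boundaries satisfy $|\partial T|\ge c_0|T|$ for all sets $T$ of at most half the nodes [19].
- Two graphs on $p'$ nodes with maximum degrees $\Delta_1,\Delta_2$ can be placed edge-disjointly if $2\Delta_1\Delta_2<p'$ [20].

We can therefore add $m$ edge-disjoint cubic expanders on $V'$, one at a time. Call their union the *backbone*, and call the resulting $d$-regular graph $\mathcal G_0$.

Let $\mathcal F$ consist of the $d$-regular graphs on $V'$ that contain the backbone and have the same shared edges as $\mathcal G_0$. The degrees and shared edges determine the numbers of mixed and exclusive edges. In every member of $\mathcal F$, these are $(\sigma+o(1))pd$ and $(1-\eta-\sigma+o(1))pd/2$, respectively.

Set $\mathcal G_2=\mathcal G_0$ and draw $\mathcal G_1$ uniformly from $\mathcal F$. Maximum likelihood over $\mathcal F$ is then optimal. It suffices to show, uniformly over $\mathcal G=(V',E)\in\mathcal F$, that with probability $1-o(1)$ under $\mathcal G$ another member has strictly larger likelihood.

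### B. Minority Spins

Let $S=S(X)\subseteq V'$ be the smaller of the two spin classes, with ties broken by a fixed rule.

**Lemma 6.** *For every pair $e\subseteq V'$, we have $\mathbb P[e\subseteq S]=(1+O(\varepsilon))\rho_e$, where $\rho_e\triangleq\rho e^{4\lambda\mathbf 1_E(e)}$. Any three given nodes all lie in $S$ with probability $O(\rho\varepsilon)$.*

*Proof.* We use Peierls' argument. Let $1\le|U|\le3$. If $U\subseteq S$, let $T$ be the union of the components of $\mathcal G[S]$ that meet $U$. Every edge of $\partial T$ joins opposite spins. Flipping $T$ shows that a given $T$ occurs with probability at most $e^{-2\lambda|\partial T|}$. Breadth-first search from $U$ shows that there are at most $\binom{td}{t}\le(ed)^t$ candidates of size $t$.

We have $|\partial T|\ge t(d-t)$, and the backbone gives $|\partial T|\ge c_0mt$. The sizes $|U|<t\le20$ contribute $\exp(-2\lambda d(|U|+1)+O(\log d))$. A size $20<t\le d/2$ contributes at most $e^{-\lambda dt/2}$, and a size $t>d/2$ at most $e^{-c_0\lambda mt}$. The last two ranges sum to $O(e^{-10\lambda d})$. Since $|\partial U|\le d|U|$,

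$$\mathbb P[U\subseteq S]\le(1+O(\varepsilon))e^{-2\lambda|\partial U|}.$$

This proves both upper bounds.

The case $|U|=1$ also shows that, with probability $1-O(\varepsilon)$, we have $|S|<|V'|/4$ and $S$ avoids $e$ and its neighbors. Flipping both nodes of $e$ in such a configuration puts $e$ inside $S$ and multiplies the probability by $\rho_e$. This proves the lower bound. ∎

Let $Y_e$ be the number of samples with $e\subseteq S$, and set $\ell\triangleq\lceil(2/\xi)\log\log p\rceil$.

**Lemma 7.** *For any family of at most $4\ell$ pairs and any numbers $|s_e|\le4\lambda$,*

$$\log\mathbb E\,e^{\sum_es_eY_e}=n\sum_e\rho_e(e^{s_e}-1)+O(\sqrt\varepsilon).$$

*Under the law tilted by $e^{\sum_es_eY_e}$, the counts are within total variation $O(\sqrt\varepsilon)$ of independent Poisson variables with means $n\rho_ee^{s_e}$.*

*Proof.* By Lemma 6, one sample increments only $Y_e$ with probability $\rho_e+O(\ell\rho\varepsilon)$. It increments two or more counts with probability $O(\ell^2\rho\varepsilon)$. Its tilt factor is at most $e^{16\lambda\ell}=(\log p)^{O(1)}$. Both claims thus hold for one sample with error $\rho\varepsilon(\log p)^{O(1)}$. The samples remain independent after tilting, and $n\rho\varepsilon(\log p)^{O(1)}\le\sqrt\varepsilon$. ∎

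### C. Alternating Cycles

Call a cycle $\Gamma=(u_1,v_1,\dots,u_\ell,v_\ell)$ on distinct nodes *admissible* if:

- each $u_jv_j$ is an edge of $\mathcal G$ outside the backbone;
- each $v_ju_{j+1}$ is a non-edge, with indices taken cyclically; and
- none of these $2\ell$ pairs is shared.

Exchanging the edges and non-edges of $\Gamma$ produces a graph $\mathcal G_\Gamma\in\mathcal F$.

To count these cycles, choose the oriented edges $(u_j,v_j)$ one at a time. Record whether $v_j$ is exclusive (state 1) or shared (state 2). After a shared $v_j$, the node $u_{j+1}$ must be exclusive. The backbone, distinctness, and non-adjacency exclude only $O(mp+\ell d+d^2)=o(pd)$ choices at each step. Hence there are at least $((1-o(1))pd)^\ell\operatorname{tr}(A^\ell)$ sequences, where

$$A\triangleq\begin{pmatrix}1-\eta&\sigma\\1-\eta-\sigma&\sigma\end{pmatrix}.$$

By the equality in Lemma 1, the eigenvalues of $A$ are $R$ and $\sigma^2/R$. Each cycle arises from $2\ell$ sequences, so

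$$\#\{\text{admissible cycles}\}\ge\frac{((1-o(1))Rpd)^\ell}{2\ell}.\tag{16}$$

Let $W_\Gamma\triangleq\sum_{e\in\Gamma\setminus E}Y_e-\sum_{e\in\Gamma\cap E}Y_e$. Write $x_ux_v=(1-2\mathbf 1_S(u))(1-2\mathbf 1_S(v))$. The constant and linear terms cancel around $\Gamma$, so the log-likelihood ratio of $\mathcal G_\Gamma$ to $\mathcal G$ is

$$4\lambda W_\Gamma-\log\mathbb Ee^{4\lambda W_\Gamma}=4\lambda W_\Gamma+o(1),$$

where the equality follows from Lemma 7.

Set $y\triangleq n\rho e^{2\lambda}\asymp\lambda^{-2}\log p$, and define the event

$$\mathcal A_\Gamma\triangleq\Big\{1\le\lambda W_\Gamma\le2+\lambda_0,\ \ |Y_e-y|\le\lambda^{-1}(\log p)^{2/3}\text{ for all }e\in\Gamma\Big\}.$$

On $\mathcal A_\Gamma$, the graph $\mathcal G_\Gamma$ is strictly more likely than $\mathcal G$. Let $N$ be the number of these events that occur. It remains to prove that $N>0$ with probability $1-o(1)$.

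### D. The Second Moment

In this part, $\beta\triangleq e^{-n/\tau}$, so that $Rpd\beta\to e^\xi$. Apply Lemma 7 with $s_e=2\lambda$ on non-edges and $s_e=-2\lambda$ on edges. Every tilted Poisson mean equals $y$, and $\mathbb Ee^{2\lambda W_\Gamma}\sim\beta^\ell$.

Let $\pi$ be the expectation of $e^{-2\lambda W_\Gamma}\mathbf 1_{\mathcal A_\Gamma}$ under independent Poisson$(y)$ counts. The permitted range of $W_\Gamma$ contains at least $1/\lambda$ integers. By the local limit theorem for a difference of Poisson variables, each has probability of order $(\ell y)^{-1/2}$. The constraints on the individual counts fail with probability at most $4\ell e^{-c(\log p)^{1/3}}$. Hence $\pi\ge c/\sqrt{\ell\log p}$, and in particular $\sqrt\varepsilon=o(\pi^2)$.

Lemma 7 now gives, uniformly,

$$\mathbb P[\mathcal A_\Gamma]\sim\beta^\ell\pi,\qquad\mathbb P[\mathcal A_\Gamma\cap\mathcal A_{\Gamma'}]\sim\beta^{2\ell}\pi^2\quad\text{if }\Gamma,\Gamma'\text{ have no common pair}.\tag{17}$$

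By (16), $\mathbb EN\ge e^{\xi\ell/2}\pi/(2\ell)\to\infty$.

Next, suppose that $\Gamma'\ne\Gamma$ have $i_1$ common edges and $i_0$ common non-edges, with $i_0+i_1\ge1$. Define

$$\nu\triangleq\frac{2\lambda e^{2\lambda}-e^{2\lambda}+1}{(e^{2\lambda}-1)^2}.$$

The numerator is at least $2\lambda^2$, so $\nu\ge c$. The inequality $\sinh2\lambda\ge2\lambda$ gives $\nu\le1/2$.

Apply Markov's inequality on $\Gamma\cup\Gamma'$ with the same tilt. On $\mathcal A_\Gamma\cap\mathcal A_{\Gamma'}$, replacing each $Y_e$ by $y$ changes $\sum_es_eY_e$ by $o(\log p)$. Each non-edge then contributes a factor $\beta^\nu$ and each edge a factor $\beta^{1-\nu}$. Thus

$$\mathbb P[\mathcal A_\Gamma\cap\mathcal A_{\Gamma'}]\le p^{o(1)}\beta^{2\ell}(pd)^{(1-\nu)i_1+\nu i_0}.\tag{18}$$

Among the $\ell$ edges of $\mathcal G$ in $\Gamma'$, let $g_2$ have both ends on $\Gamma$ and let $g_1$ have exactly one. Then $i_1\le g_2$. The common pairs form a forest on $2g_2+g_1$ nodes, so $i_0+i_1\le2g_2+g_1-1$. The exponent of $pd$ in (18) is therefore at most $g_2+\nu(g_1-1)$.

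Given $\Gamma,g_1,g_2$, the number of choices of $\Gamma'$ is at most

$$3^\ell(2\ell)^{2g_2}(4\ell d)^{g_1}(pd)^{\ell-g_1-g_2}=p^{o(1)}(pd)^{\ell-g_2}p^{-g_1}.$$

Since $(pd)^\nu\le p$ and $(pd\beta)^\ell=p^{o(1)}$, the sum of (18) over all overlapping $\Gamma'\neq\Gamma$ is at most

$$p^{o(1)}\beta^\ell(pd)^{-\nu}=o(\mathbb P[\mathcal A_\Gamma]).$$

Together with (17), this gives $\mathbb EN^2\le(1+o(1))\big((\mathbb EN)^2+\mathbb EN\big)$. Chebyshev's inequality completes the proof. ∎

## Appendix C: Proofs of Theorems 3 and 4

Let $L\triangleq\log p$, and let $T_e$ be the sum of $X_e$ over the samples of a graph. Degrees are bounded here. The identity

$$\mathbb E[X_uX_v]=\mathbb E\Big[X_v\tanh\Big(\lambda\sum_{w\sim u}X_w\Big)\Big],\qquad u\ne v,$$

first gives $\mathbb EX_e=O(\lambda)$, and then $\mathbb EX_e=\lambda\mathbf 1_E(e)+O(\lambda^2)$.

We always have $s\triangleq n\lambda^2\asymp L$, so $\sqrt L=o(n^{1/6})$. By the normal approximation to binomial tails [18, Ch. VIII], the tails of $T_e$ at $O(\sqrt L)$ standard deviations are Gaussian up to a factor $1+o(1)$. Shifts of size $O(n\lambda^2)$ change them by a factor $1+O(\lambda L)=1+o(1)$.

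### A. Proof of Theorem 3

For fixed $u\in\mathbb R$, take

$$s=(6+4\sqrt2)L+(4+3\sqrt2)(u-\tfrac12\log L)+o(1),$$

and use the threshold $t\triangleq n\lambda/2+L/\lambda$. Put $x_\pm\triangleq\sqrt s/2\pm L/\sqrt s$. A Taylor expansion gives $x_-^2/2=L-\frac12\log L+u+o(1)$, and $x_+^2/2=x_-^2/2+L$. Consequently, with absolute implied constants,

$$\mathbb P[T_e<t]\asymp e^{-u}/p\quad(e\in E),\qquad\mathbb P[T_e\ge t]\asymp e^{-u}/p^2\quad(e\notin E).\tag{19}$$

*Sufficiency.* Threshold each non-shared pair at $t$. Each graph has at most $\bar qd$ such edges and $\bar qp$ such non-edges, so the error is $O(d(1-\eta)e^{-u})$. For a shared pair, threshold the sum of its two statistics at $2t$. By Hoeffding's inequality, the error is at most $p^{-2+o(1)}$ for an edge and $p^{-4+o(1)}$ for a non-edge, which totals $o(1)$.

*Necessity.* Let $\mathcal G_2$ be empty, and fix a set $U$ of $a\triangleq\lfloor\bar q/2\rfloor$ exclusive nodes. Let $\mathcal G_1$ be a matching between $U$ and $V\setminus U$, with prior proportional to $p^{-|E|}$. The prior masses of sizes $j+1$ and $j$ have ratio

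$$\frac{(a-j)(p-a-j)}{(j+1)p},$$

which is at least 2 for $j\le a/10$. Hence $|E|\ge a/20$ with probability $1-o(1)$.

Deleting an edge $e$ multiplies the posterior by $pe^{-\lambda T_e}(\cosh\lambda)^n$. This exceeds 1 when $T_e$ is below a level $t+O(n\lambda^3)$. The statistics of the edges of a matching are independent. By (19), the Bayes decoder therefore succeeds with probability at most $\exp(-c(1-\eta)e^{-u})+o(1)$, for an absolute $c>0$.

Taking $u=\log(1-\eta)\pm C(d,\delta)$ proves (10). Both arguments apply to one graph with $\eta=0$. ∎

### B. Proof of Theorem 4

Take $\sqrt s=2\sqrt L+y+o(1)$ for fixed $y$.

*Sufficiency.* Threshold every $T_e$ at $2\sqrt{nL}$. The expected number of false edges is $O(L^{-1/2})$. The at most $2k$ non-isolated spins of a graph are within $O(\lambda)$ of uniform in total variation. Hence the variables $(T_e-n\lambda)/\sqrt n$, $e\in E$, converge jointly to independent standard normals. The success probability is at least $\Phi(y)^k-o(1)$ for one graph and $\Phi(y)^{2k}-o(1)$ for a pair.

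*Necessity.* Draw each graph independently and uniformly from the $k$-edge matchings on the exclusive nodes. The optimal decoder maximizes $\sum_{e\in E}T_e$.

Fix $\xi>0$. The statistics of the $\Theta(p^2)$ pairs of isolated exclusive nodes are pairwise independent, and the expected number exceeding $(2\sqrt L-\xi)\sqrt n$ diverges. By Chebyshev's inequality, one of them exceeds this level with probability $1-o(1)$. That pair could replace any true edge, so success requires every true edge to exceed the level as well. The success probability is thus at most $\Phi(y+\xi)^k+o(1)$ for one graph and $\Phi(y+\xi)^{2k}+o(1)$ for a pair.

It follows that $\lambda\sqrt{n_{\rm s}}=2\sqrt L+y_k+o(1)$ and $\lambda\sqrt{n^*}=2\sqrt L+y_{2k}+o(1)$. Squaring and subtracting gives (11). ∎
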